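# OPTIMAL SOLUTIONS OF FINITE ORDER IN NONLINEAR PROGRAMMING: SMOOTH BRANCHES, LIPSCHITZ BEHAVIOUR OUTSIDE A THIN SET, AND DIRECTIONAL DERIVATIVES OF THE OPTIMAL VALUE

Claude

*Autonomous unpublished manuscript*

For a parametric program with $C^k$ data, we study the local minimizers that satisfy a growth condition of integer order $q\le k$. Without any constraint qualification, all of them lie on countably many graphs of class $C^{k-q+1}$. For parameters outside countably many Lipschitz hypersurfaces, and hence outside a countable set along any given ray, each of them that satisfies a directional regularity condition has Lipschitz, and even differentiable, behaviour. Both results fail for $C^{q-1,1}$ data when $q\ge2$. At every parameter, growth and directional regularity imply that the local optimal value function has a directional derivative. When finite, this derivative is the limit of the prices given by the multipliers of the perturbed programs.

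**Key words:** parametric programming, growth condition, Lipschitzian solutions, optimal value function, directional derivative, semismoothness.

## 1. INTRODUCTION

Our object is the program

$$P(v):\qquad \min f_0(v,x),\ x\in R^n,\qquad\text{s.t.}\quad f_i(v,x)\le0,\ i\in I,\qquad f_i(v,x)=0,\ i\in J,$$

where $v\in R^d$, the sets $I,J$ are finite, and $f=(f_i)$ is of class $C^k$ on $R^d\times R^n$. This includes right-hand side perturbations, with constraint functions $f_i(x)-v_i$. With $d=1$, it includes their restriction to a ray $v=tu$.

Gauvin and Janin [10, 11] distinguished two regimes. Under a second-order condition adapted to the direction $u$, the optimal solutions move by $O(t)$, and a linear program over the multipliers gives the directional derivative of the optimal value. Under their weaker condition $H_4$, the solutions may move like $\sqrt t$, and the derivative is given by a min-max formula that is hard to evaluate. See also Shapiro [22], Auslender-Cominetti [2] and Bonnans-Shapiro [7].

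That theory treats one parameter value at a time, and it leaves two questions. How often can the Hölder regime occur along a ray? And what remains when the second-order conditions fail, a case for which [11] ends without an example? We answer both for minimizers with growth of any finite order $q\le k$. Condition $H_4$ implies growth of order 2.

- All minimizers of order $q$ are nonsingular solutions of finitely many explicit systems of equations. They therefore lie on countably many smooth branches (Theorem 1).
- Outside countably many Lipschitz hypersurfaces, those satisfying the regularity condition $H_2$ of [11] are differentiable in the parameter, and all their multipliers give the same price (Theorem 2). In particular, for $C^2$ data satisfying $H_2$ and $H_4$, **the Hölder regime occurs at only countably many points of any ray.**
- At every parameter, growth and $H_2$ give a directional derivative, possibly $-\infty$. A finite derivative is the limit of the prices at nearby solutions (Theorems 3 and 4).

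The smoothness needed, $C^q$, is independent of $n$ and cannot be lowered to $C^{q-1,1}$.

The closest earlier results restrict either the degeneracy or the family. Ralph-Dempe [18] obtain piecewise smooth solutions under the Mangasarian-Fromovitz, constant rank and strong second-order conditions. Without constant rank, local Lipschitz continuity can fail (Robinson [20]; see also [16]). Spingarn-Rockafellar [23] obtain nondegeneracy for almost every joint perturbation of the linear cost and the right-hand side, and Jongen-Jonker-Twilt [14] describe generic one-parameter families. Neither result applies to a prescribed family on a prescribed ray. For semialgebraic or definable data, conclusions like ours follow from stratification theory [5, 6, 8]. For convex functions, differentiability outside countably many hypersurfaces is classical [25]. To our knowledge, the results below are new for general $C^k$ data.

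We borrow two ideas. One is Boardman's Jacobian extension [3], known in numerical algebraic geometry as deflation [13]. The other, from the theory of sufficiency of jets [15], is to apply semialgebraic arguments to Taylor polynomials.

## 2. ASSUMPTIONS AND PRELIMINARIES

Let $x$ be feasible for $P(v)$, and put $L=\lambda_0f_0+\sum_{i\in I\cup J}\lambda_if_i$. A multiplier is a pair $(\lambda_0,\lambda)$ with $\nabla_xL=0$, $\lambda_0\ge0$, and $\lambda_i\ge0$, $\lambda_if_i(v,x)=0$ for $i\in I$. We write $\Omega_1(v,x)$ and $\Omega_0(v,x)$ for the sets of $\lambda$ corresponding to $\lambda_0=1$ and $\lambda_0=0$. Equality constraints always count as active. We keep the labels of [11]; condition $H_2$ goes back to Gollan [12].

$H_1$: $\Omega_1(v,x)\ne\emptyset$.

$H_2$: the direction $u$ satisfies $\sum_i\lambda_i\nabla_vf_i(v,x)u<0$ for every nonzero $\lambda\in\Omega_0(v,x)$.

$H_4$: for every critical direction $\xi\neq0$ there is $\lambda\in\Omega_1(v,x)$ with $\xi^T\nabla^2_{xx}L\,\xi>0$.

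Here $\xi$ is critical if $\nabla_xf_i\,\xi\le0$ for $i=0$ and for the active inequalities, and $\nabla_xf_i\,\xi=0$ for $i\in J$.

The Mangasarian-Fromovitz condition (MF) is $\Omega_0(v,x)=\{0\}$. It implies $H_2$ for every $u$. Put

$$V(w,y)=\max\{0,\ f_i(w,y)\ (i\in I),\ |f_i(w,y)|\ (i\in J)\},$$
$$R(w,y,z)=\max\{f_0(w,y)-f_0(w,z),\ V(w,y)\}.$$

By Robinson [19], (MF) at $(v,x)$ gives a constant $\kappa$ such that

$$\operatorname{dist}\big(y,\ \text{feasible set of }P(w)\big)\le\kappa V(w,y)\qquad\text{for }(w,y)\text{ near }(v,x).\tag{1}$$

Our main assumption is the following, where $q$ is an integer and $1\le q\le k$.

$G_q$: the point $x$ is feasible for $P(v)$, and there are $\mu>0$ and a closed ball $X(x)$ centred at $x$ such that
$$R(v,y,x)\ge\mu|y-x|^q\qquad\text{for all }y\in X(x).$$

We then call $x$ a *minimizer of order $q$* of $P(v)$. No uniformity in $v$ is assumed.

For $C^2$ data, $H_4$ implies $G_2$. Indeed, suppose that $y_j\to x$ and $R(v,y_j,x)=o(|y_j-x|^2)$. Every limit direction $\xi$ of $y_j-x$ is critical, and expanding $L$ gives $\xi^T\nabla^2_{xx}L\,\xi\le0$ for all $\lambda\in\Omega_1$. Under (MF), inequality (1) shows that it suffices to check $G_q$ at feasible points $y$. For analytic data, every strict local minimizer has some finite order, by the Łojasiewicz inequality.

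As in [11], a *local optimal solution* $x(w)$ near $x$ is a minimizer of $f_0(w,\cdot)$ over the feasible points of $P(w)$ in $X(x)$. Its value is denoted by $p(w|x)$. Since $f$ is locally Lipschitz, $G_q$ gives, for $w$ near $v$,

$$\mu|x(w)-x|^q\le\max\{p(w|x)-p(v|x),0\}+C|w-v|.\tag{2}$$

We use the following facts from [4].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic subset of $R$ is a finite union of intervals, and a semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$.
- If $A\subset R^a$ is semialgebraic and nonempty, its boundary has dimension less than $a$, and $\dim(\bar A\setminus A)<\dim A$. If $A$ has empty interior, it is nowhere dense.
- Every point of $\bar A$ is the value at $s=0$ of an analytic arc lying in $A$ for small $s>0$ (curve selection).

A subset of $R^d$ is *thin* if it is covered by countably many graphs of Lipschitz functions over hyperplanes. For $d=1$ this means countable. The tangent cone of $B$ at $v$ is the set of limits of $(v_j-v)/\delta_j$ with $v_j\in B$ and $\delta_j\downarrow0$. The next lemma is classical [21, Ch. IX].

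**Lemma 1.** *The points of a set $B\subset R^d$ at which its tangent cone is not $R^d$ form a thin set.*

*Proof.* At such a point $v$ there are an open circular cone $\Gamma$ and a radius $r$, with rational data, such that $B$ has no point in $v+\Gamma$ within distance $r$ of $v$. Consider the points with the same $\Gamma,r$ that lie in one rational ball of diameter less than $r$. No difference of two of them belongs to $\Gamma\cup-\Gamma$, so they lie on a Lipschitz graph. □

## 3. SMOOTH BRANCHES AND LIPSCHITZ CONTINUITY OF THE OPTIMAL SOLUTIONS

Let $\mathcal G_0$ be a finite family of $C^k$ functions vanishing at a given point $(v,x)$. Having defined $\mathcal G_j$, let $r_j$ be the rank of its $x$-gradients at that point. Form $\mathcal G_{j+1}$ by adding to $\mathcal G_j$ all minors of order $r_j+1$ of its $x$-Jacobian. The members of $\mathcal G_j$ are of class $C^{k-j}$ and vanish at $(v,x)$.

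**Lemma 2.** *If $\xi$ is orthogonal to the $x$-gradients at $(v,x)$ of all members of $\mathcal G_{q-1}$, there is a $C^1$ curve $\gamma$ with $\gamma(0)=x$, $\gamma'(0)=\xi$, and*
$$g(v,\gamma(s))=o(|s|^q)\qquad\text{for all }g\in\mathcal G_0.$$

*Proof.* We keep $v$ fixed. Choose nested families $\mathcal H_0\subset\dots\subset\mathcal H_{q-1}$, where $\mathcal H_j\subset\mathcal G_j$ consists of $r_j$ functions with independent gradients at $x$. The common zeros of $\mathcal H_{q-1}$ form a $C^1$ manifold near $x$, and $\xi$ is tangent to it. Take $\gamma$ in this manifold.

We show by descending induction that $g\circ\gamma=o(|s|^{q-j})$ for $g\in\mathcal G_j$. For $j=q-1$ this follows from $g(x)=0$ and $\nabla g(x)\xi=0$.

Let $j<q-1$, and let $\Delta$ be a minor of order $r_j$ of the Jacobian of $\mathcal H_j$ with $\Delta(x)\ne0$. If $r_j=0$, put $\Delta=1$. By Cramer's rule, for $g\in\mathcal G_j$ we have near $x$

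$$dg=\sum_{h\in\mathcal H_j}c_h\,dh+\sum_b\frac{M_b}{\Delta}\,dx_b,$$

where the $c_h$ are continuous and each $M_b$ is zero or, up to sign, a member of $\mathcal G_{j+1}$. The functions $h$ vanish identically along $\gamma$. Hence $(g\circ\gamma)'=o(|s|^{q-j-1})$, and integration completes the induction. □

**Theorem 1.** *Let $1\le q\le k$. There is a finite list of maps $H:R^d\times R^n\to R^n$, whose components are polynomials in the $x$-derivatives of $f$ of order at most $q-1$, with the following property. Every minimizer $x$ of order $q$ of any $P(v)$ satisfies*
$$H(v,x)=0,\qquad\det\nabla_xH(v,x)\ne0$$
*for some $H$ in the list.*

*Consequently there are countably many maps $\varphi$ of class $C^{k-q+1}$, defined on open subsets of $R^d$, such that every such minimizer is $x=\varphi(v)$ for at least one of them.*

*Proof.* First let $\mathcal G_0$ be the family of active constraints. Then $\nabla_xf_0(v,x)$ lies in the span of the gradients of $\mathcal G_{q-1}$. Otherwise Lemma 2 would give a curve along which $f_0$ decreases for small $s>0$ while $V=o(s^q)$, contrary to $G_q$.

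Next let $\mathcal G'_0$ consist of the active constraints and $f_0-\ell$, where $\ell$ is the number $f_0(v,x)$. The gradients of $\mathcal G'_{q-1}$ span $R^n$. Otherwise Lemma 2 would give a curve with $\gamma'(0)\ne0$ along which $R=o(|s|^q)$, again contrary to $G_q$.

The first step allows us to discard $f_0-\ell$: the gradients of

$$\mathcal G_{q-1}\cup\big(\mathcal G'_{q-1}\setminus\{f_0-\ell\}\big)$$

still span $R^n$. Choose $n$ members with independent gradients as the components of $H$. The minors involve only derivatives, so this family does not depend on $\ell$. It is determined by the active set and two sequences of ranks, which leaves finitely many possibilities.

Each $H$ is of class $C^{k-q+1}$. By the implicit function theorem, its nonsingular zeros are locally graphs over $v$, and countably many of these graphs cover them. □

We fix such a countable family and call its members *branches*. A branch need not consist of optimal, or even feasible, points.

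**Corollary 1.**

*(a) Let $v\mapsto x(v)$ be continuous on an open set, with each $x(v)$ a minimizer of order $q$. Then it is of class $C^{k-q+1}$ on an open dense subset.*

*(b) For right-hand side perturbations, consider the parameters at which some minimizer of order $q$ has $j\ge1$ independent linear relations among its active gradients. They lie in countably many $C^{k-q+1}$ submanifolds of codimension $j$.*

*Proof.* For (a), apply Baire's theorem to the closed sets $\{v\in K:x(v)=\varphi(v)\}$, where $\varphi$ is a branch and $K$ is a compact rational ball in the domains of both maps.

For (b), let $A$ be the active set and $x=\varphi(v)$. The map $h(w)=(f_i(\varphi(w))-w_i)_{i\in A}$ vanishes at $v$. If $\sum_{i\in A}\lambda_i\nabla f_i(x)=0$, then $\lambda^T\nabla h(v)=-\lambda^T$, with $\lambda$ extended by zeros. So $\nabla h(v)$ has rank at least $j$. □

Theorem 1 locates the minimizers of order $q$. The solutions of neighbouring programs need not satisfy any growth condition, and they need not be unique. The next result controls them all.

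**Theorem 2.** *Let $1\le q\le k$. There is a thin set $N\subset R^d$ with the following property. Let $v\notin N$, let $x$ be any minimizer of order $q$ of $P(v)$, and let $\varphi$ be any branch with $\varphi(v)=x$. Denote by $\pi$ the gradient at $v$ of $w\mapsto f_0(w,\varphi(w))$.*

*(a) Every multiplier satisfies $\nabla_vL(v,x,\lambda_0,\lambda)=\lambda_0\pi$.*

*(b) If $H_2$ holds for some direction, then (MF) holds. Local optimal solutions then exist for all $w$ near $v$, and all of them satisfy*
$$x(w)=\varphi(w)+o\big(|w-v|^{k/q}\big).\tag{3}$$
*In particular $x(w)=x+\nabla\varphi(v)(w-v)+o(|w-v|)$. The function $p(\cdot|x)$ is Fréchet differentiable at $v$, and its gradient is $\nabla_vL(v,x,1,\lambda)$ for every $\lambda\in\Omega_1(v,x)$.*

We note that $k-q+1\ge k/q$, so (3) yields a Taylor expansion with remainder $o(|w-v|^{k/q})$. For $C^\infty$ data the branches are $C^\infty$. Taking the union of the sets $N$ over $k$ and $q$, we then obtain expansions of every order, for all minimizers of finite order satisfying $H_2$.

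The proof needs some preparation. A *cell* consists of a branch $\varphi$, an open ball $U$ in its domain, a closed ball $X\subset R^n$, and a number $\mu>0$. The balls and $\mu$ have rational data, the balls have diameter at most 1, and $\varphi(U)\subset\operatorname{int}X$. Put $\sigma=\mu/8$. For $v\in U$, let $f^v$ be the Taylor polynomial of degree $k$ of $f$ at $(v,\varphi(v))$. We require that, for some Lipschitz constant $\Lambda$ of $\varphi$ on $U$,

$$\max_i|f_i-f_i^v|(w,y)\le\sigma(\Lambda+3)^{-k}\big(|w-v|+|y-\varphi(v)|\big)^k\tag{4}$$

for all $v,w\in U$ and $y\in X$. To each cell we attach the set

$$E=\{v\in U:\ V(v,\varphi(v))=0,\ \ R(v,y,\varphi(v))\ge\mu|y-\varphi(v)|^q\ \text{ for all }y\in X\}.$$

There are countably many cells. If $\varphi(v)$ is a minimizer of order $q$, then $v\in E$ for some cell with this branch. Indeed, continuity of the $k$-th derivatives gives (4) on small balls.

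Fix a cell. For $v\in U$, let $W_v(\nu,\varepsilon)$ be the set of $w\in U\setminus\{v\}$ for which some $z\in X$ satisfies, with $\rho=|w-v|$,

$$\begin{gathered}|z-\varphi(w)|\le\varepsilon\rho^{k/q},\qquad V(w,z)\le\varepsilon\rho^k,\\ R(w,y,z)\ge\nu|y-z|^q-\varepsilon\rho^k\quad\text{for all }y\in X.\end{gathered}\tag{5}$$

Define $\widetilde W_v(\nu,\varepsilon)$ in the same way, replacing $f$ by $f^v$ and $\varphi$ by its Taylor polynomial $\varphi^v$ of degree $k-q+1$ at $v$. This set is semialgebraic, jointly in $w$ and $\varepsilon$.

**Lemma 3.** *Let $0<\varepsilon\le1/2$. In some neighbourhood of $v$,*
$$W_v(\nu,\varepsilon)\subset\widetilde W_v(\nu-\sigma,2\varepsilon)\qquad\text{and}\qquad\widetilde W_v(\nu,\varepsilon)\subset W_v(\nu-\sigma,2\varepsilon).$$

*Proof.* We use the same $z$ on both sides. Since $\varphi(w)-\varphi^v(w)=o(\rho^{k/q})$, the first inequality of (5) transfers, and $|z-\varphi(v)|\le(\Lambda+1)\rho$ for small $\rho$.

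Thus $f-f^v=o(\rho^k)$ at $(w,z)$, and also, uniformly, at the points $(w,y)$ with $|y-z|\le\rho$. If $|y-z|>\rho$, then $\rho+|y-\varphi(v)|\le(\Lambda+3)|y-z|$. In that case (4) bounds the error at $(w,y)$ by $\sigma|y-z|^k\le\sigma|y-z|^q$.

Finally, $V(w,z)$ changes by at most the error at $(w,z)$, and $R(w,y,z)$ by at most the sum of the two errors. □

**Lemma 4.** *For all $v\in E$ outside a thin set, and all $\varepsilon>0$, the set $W_v(\mu/2,\varepsilon)$ contains a punctured neighbourhood of $v$.*

*Proof.* **Step 1: a failure occurs at every small radius.** Suppose the conclusion fails at $v$ for some $\varepsilon$, which we may take rational and at most $1/2$. Since $\mu/2=\mu-4\sigma$, Lemma 3 shows that the complement of $\widetilde W_v(\mu-3\sigma,\varepsilon/2)$ accumulates at $v$. The distances from $v$ to its points form a semialgebraic subset of $R$, so they fill an interval $(0,\rho_0)$.

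By Lemma 3 again, there is an integer $l$ such that every sphere about $v$ of radius less than $1/l$ contains a point outside $W_v(\mu-2\sigma,\varepsilon/4)$. Let $B$ be the set of $v\in E$ with this property, for fixed $\varepsilon$ and $l$. It suffices to prove that each such $B$ is thin. By Lemma 1, we need only exclude a point $v_0\in B$ at which the tangent cone of $B$ is $R^d$.

**Step 2: there is a cone at $v_0$ without failures.** Suppose that $v_0$ is such a point. For $0<\eta\le1/2$ put

$$\Theta_\eta=\{(\delta,e):\ \delta>0,\ v_0+\delta e\in\widetilde W_{v_0}(\mu-\sigma,\eta)\}.$$

Let $Z_\eta$ be the set of $e$ such that $(0,e)$ is a limit of points of the half-space $\delta>0$ outside $\Theta_\eta$.

Taking $z=\varphi(w)$ in (5) shows that $E\setminus\{v_0\}\subset W_{v_0}(\mu,\eta/2)$. By Lemma 3, the points of $B\setminus\{v_0\}$ near $v_0$ therefore belong to $\widetilde W_{v_0}(\mu-\sigma,\eta)$. Hence every $(0,e)$ lies in the closure of $\Theta_\eta$.

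The boundary of $\Theta_\eta$ in the open half-space has dimension at most $d$. Its closure thus meets $\{\delta=0\}$ in a set of dimension at most $d-1$. If $(0,e)$ is outside this closure, some product of an interval $(0,\delta_0)$ with a ball about $e$ misses the boundary. This product is connected and meets $\Theta_\eta$, so it lies in $\Theta_\eta$. It follows that $Z_\eta$ is nowhere dense.

The cones $Z_\eta$ increase as $\eta$ decreases. Their union is therefore meagre. It is also semialgebraic, so it is nowhere dense. Choose a closed ball $D$ disjoint from this union, with centre $e$, $|e|=1$, and radius $2c<1$. Compactness of $D$ and Lemma 3 give, for every $\eta$,

$$v_0+\delta D\subset W_{v_0}(\mu-2\sigma,2\eta)\qquad\text{for all small }\delta>0.\tag{6}$$

The number $c$ does not depend on $\eta$.

**Step 3: contradiction.** Fix $\eta$ with $2\eta(2/c)^k\le\varepsilon/4$. Since $e$ is tangent to $B$, there are arbitrarily small $\delta>0$ and points $v_1\in B$ with $|v_1-v_0-\delta e|\le c\delta$.

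Every $w$ on the sphere of radius $c\delta$ about $v_1$ lies in $v_0+\delta D$, and satisfies $|w-v_0|\le(2/c)|w-v_1|$. The base point enters (5) only through $\rho$. By (6), the whole sphere is therefore contained in $W_{v_1}(\mu-2\sigma,\varepsilon/4)$. For $c\delta<1/l$ this contradicts $v_1\in B$. □

*Proof of Theorem 2.* Let $N$ be the union of the thin sets of Lemma 4 over all cells, together with the following sets: for each branch $\varphi$ and each $i\in I\cup J$, the zeros of $w\mapsto f_i(w,\varphi(w))$ at which its gradient is nonzero. The latter sets are $C^1$ hypersurfaces, so $N$ is thin.

If $v\notin N$, every active constraint satisfies $\nabla_vf_i+\nabla_xf_i\nabla\varphi=0$. Since $\nabla_xL=0$,

$$\nabla_vL=\nabla_vL+\nabla_xL\,\nabla\varphi=\lambda_0(\nabla_vf_0+\nabla_xf_0\nabla\varphi)=\lambda_0\pi.$$

This proves (a). In particular $\sum_i\lambda_i\nabla_vf_i=0$ for $\lambda\in\Omega_0(v,x)$, so $H_2$ forces $\Omega_0(v,x)=\{0\}$.

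Choose a cell with branch $\varphi$ and $v\in E$. Lemma 4 provides points $z(w)$ satisfying (5) with $\nu=\mu/2$ and with $\varepsilon\to0$ as $w\to v$. By (1), $P(w)$ has a feasible point within $o(\rho^k)$ of $z(w)$. Hence local optimal solutions exist, and

$$f_0(w,x(w))\le f_0(w,z(w))+o(\rho^k).$$

By (2) they tend to $x$, so they lie in $X$. Taking $y=x(w)$ in (5) gives

$$\tfrac\mu2\,|x(w)-z(w)|^q\le o(\rho^k),$$

which proves (3). Finally $p(w|x)=f_0(w,\varphi(w))+o(\rho)$, and (a) identifies the gradient. □

To obtain the statement about rays, apply the theorem with $d=1$ to $t\mapsto P(tu)$. For $C^2$ data and all but countably many $t$, every solution satisfying $H_2$ and $H_4$ is Lipschitzian in the sense of [11]. For right-hand side perturbations, $-\lambda^Tu$ is then constant on its multiplier set.

**Remark.** Let the constraint be $g(v,x)\in\mathcal C$, with $g\in C^k$ and $\mathcal C$ closed and semialgebraic, and put $V=\operatorname{dist}(g,\mathcal C)$. This covers semidefinite and complementarity constraints. The set $\mathcal C$ is covered by countably many pieces of smooth submanifolds, each given by a submersion $\theta=0$, and locally $V\le C|\theta\circ g|$. With $\theta\circ g$ in place of the active constraints, the proof of Theorem 1 again gives countably many branches. Lemmas 3 and 4 use only that $V$ is a Lipschitz semialgebraic function of the data. So (3) holds, outside a thin set, at every minimizer of order $q$ where (1) is valid.

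The following examples show how little can be improved.

**Example 1.** The program of [11, Example 1] is

$$\min\ -x_2\qquad\text{s.t.}\quad -x_1^2+x_2\le v_1,\quad x_1^2+x_2\le v_2 .$$

Its solutions satisfy (MF) and $G_2$ for every $v$, and their first coordinates are $\pm\sqrt{\max\{v_2-v_1,0\}/2}$. Lipschitz behaviour fails on the line $v_1=v_2$.

Along $v=(0,g(t))$ it fails at every simple zero of $g$. A $C^\infty$ function can have a simple zero in each gap of a Cantor set of positive measure. The countable set $N$ may thus have a closure of positive measure, and (3) cannot be replaced by Lipschitz continuity in a neighbourhood of $v$.

**Example 2.** For $q\ge2$, Theorems 1 and 2 fail for $C^{q-1,1}$ data. By Assouad [1], there is a curve $\gamma:[0,1]\to R^a$, for some $a$, with

$$c|t-s|^{1/q}\le|\gamma(t)-\gamma(s)|\le C|t-s|^{1/q}.$$

Let $\Gamma$ be its image. Prescribe at $\gamma(t)$ the value $t$ and zero derivatives of orders $1,\dots,q-1$. Whitney's theorem [24, Ch. VI] extends these data to a function $g\in C^{q-1,1}$, and then $|g(y)-s|\le C|y-\gamma(s)|^q$.

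Let $h$ be the $q$-th power of the regularized distance to $\Gamma$ [24, Ch. VI]. It is comparable to $\operatorname{dist}(\cdot,\Gamma)^q$ and is locally of class $C^{q-1,1}$. Consider

$$\min z\qquad\text{s.t.}\quad h(y)+g(y)-z\le t,\quad h(y)-g(y)-z\le-t .$$

Condition (MF) holds, and feasibility means $z\ge h(y)+|g(y)-t|$. If $\gamma(s)$ is a nearest point of $\Gamma$ to $y$, then

$$|y-\gamma(t)|^q\le C'\big(|y-\gamma(s)|^q+|t-s|\big)\le C''\big(h(y)+|g(y)-t|\big).$$

So $(\gamma(t),0)$ is the unique solution, and it has order $q$, for every $t\in[0,1]$. Yet it is Lipschitzian at no $t$, and it agrees with any $C^1$ map only on a countable set.

**Example 3.** The exponent $k/q$ is optimal. Minimize $z$ subject to $y\ge0$ and $-z\le y^q-g(t)\le z$, where $g\ge0$. The solution $(g(t)^{1/q},0)$ satisfies (MF) and $G_q$.

Let $g$ vanish on the middle-thirds Cantor set, and on each gap of length $3^{-j}$ let it be a rescaled smooth bump of height $3^{-jk}/j$. Then $g\in C^k$. Let $t$ be any point of the Cantor set and let $\beta>k/q$. A polynomial approximating $g^{1/q}$ within $O(|w-t|^\beta)$ is itself $O(|w-t|^\beta)$, since zeros of $g$ accumulate at $t$. The midpoints of the nearby gaps rule this out.

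Growth of finite order cannot be dropped either. The graph of any continuous function on $R$ is the zero set of a nonnegative $C^\infty$ function, and so any continuous function is the solution path of a smooth unconstrained program.

## 4. DIRECTIONAL DERIVATIVE OF THE OPTIMAL VALUE FUNCTION

We now allow $v$ to be any parameter, including those in $N$. Two lemmas are needed. The first is a standard use of $H_2$; compare [10, 12].

**Lemma 5.** *Let $x$ be feasible for $P(v)$ and let $u$ satisfy $H_2$. There are $K,\delta>0$ with the following property. If $|w-v|$, $|y-x|$ and $|u'-u|$ are at most $\delta$, and $KV(w,y)\le\tau\le\delta$, then $P(w+\tau u')$ has a feasible point within $K\tau$ of $y$.*

*Proof.* The $x$-gradients of the equalities are independent, since a relation $\lambda$ among them would put both $\lambda$ and $-\lambda$ in $\Omega_0$. By Motzkin's transposition theorem there is $\xi$ such that $\nabla_vf_i\,u+\nabla_xf_i\,\xi$ is at most $-c<0$ for the active inequalities and is zero for the equalities.

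At $(w+\tau u',y+\tau\xi)$, these inequality functions are at most $V(w,y)-c\tau+\theta\tau$, and the equalities are violated by at most $V(w,y)+\theta\tau$. Here $\theta\to0$ as $\delta\to0$. By (1), applied to the equalities alone, a correction of size $O(V(w,y)+\theta\tau)$ restores them. For $K$ large and $\delta$ small, all inequalities hold after this correction. □

**Lemma 6.** *Let $g:R^a\to R^b$ be of class $C^q$, with $g(0)=0$. Let $z_j\to0$ be nonzero points with $|z_j|^q=O(|g(z_j)|)$, and let $\omega_j$ be bounded vectors with $\omega_j^T\nabla g(z_j)=0$. Then*
$$\omega_j^Tg(z_j)=o(|g(z_j)|).$$

*Proof.* Otherwise, along a subsequence, $\omega_j\to\bar\omega$ and $|\omega_j^Tg(z_j)|\ge2c|g(z_j)|$ for some $c>0$. Let $\tilde g$ be the Taylor polynomial of degree $q$ of $g$ at $0$. At $z_j$, both $|g-\tilde g|$ and $|z_j|\,|\nabla g-\nabla\tilde g|$ are $o(|g(z_j)|)$. Hence $(0,\bar\omega,0)$ lies in the closure of the semialgebraic set

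$$\{(z,\omega,\eta):\ \tilde g(z)\ne0,\ \ |z|\,|\omega^T\nabla\tilde g(z)|\le\eta|\tilde g(z)|,\ \ |\omega^T\tilde g(z)|\ge c|\tilde g(z)|\}.$$

Take an analytic arc $(z(s),\omega(s),\eta(s))$ in this set tending to that point. Write $\tilde g(z(s))=s^m\beta+O(s^{m+1})$, with $m\ge1$ and $\beta\ne0$. Since $s|z'(s)|=O(|z(s)|)$,

$$m\,s^m\,\bar\omega^T\beta+O(s^{m+1})=\omega(s)^T\nabla\tilde g(z(s))\,sz'(s)=o(s^m).$$

Thus $\bar\omega^T\beta=0$. But the last inequality defining the set gives $|\bar\omega^T\beta|\ge c|\beta|$. □

**Theorem 3.** *Let $f\in C^q$, let $x$ be a minimizer of order $q$ of $P(v)$, and let $u\ne0$ satisfy $H_2$. Write $w=v+tu'$, and take all limits as $t\downarrow0$ and $u'\to u$.*

*(a) The limit*
$$p'(v|x;u)=\lim\frac{p(w|x)-p(v|x)}t$$
*exists in $[-\infty,\infty)$. It is finite if (MF) holds, or if $q=2$ and $H_1$ holds.*

*(b) Suppose it is finite. Then, for $t$ small and $u'$ near $u$, all local optimal solutions $x(w)$ satisfy (MF), and their multiplier sets $\Omega_1(w,x(w))$ are uniformly bounded. For every choice of $x(w)$ and of $\lambda(w)\in\Omega_1(w,x(w))$,*
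$$p'(v|x;u)=\lim\nabla_vL(w,x(w),1,\lambda(w))\,u.\tag{7}$$

*Proof.* Put $p_0=p(v|x)$. Lemma 5, applied at $(v,x)$ with $\tau=t$, shows that local optimal solutions exist and that $p(w|x)\le p_0+Ct$. By (2),

$$|x(w)-x|^q\le C_1t.\tag{8}$$

Let $\tilde f$ be the Taylor polynomial of degree $q$ of $f$ at $(v,x)$, and let $\widetilde V$ be the corresponding violation. For $\varepsilon>0$ put

$$m_\varepsilon(t)=\min\{\tilde f_0(v+tu,y):\ |y-x|^q\le C_1t,\ \ \widetilde V(v+tu,y)\le\varepsilon t\}.$$

On the ball $|y-x|^q\le C_1t$, the components of $f(w,y)$ and $\tilde f(v+tu,y)$ differ by at most $\varepsilon t$, provided $t$ is small and $u'$ is near $u$. So $x(w)$ is admissible in this minimum, and

$$m_\varepsilon(t)\le p(w|x)+\varepsilon t.$$

Conversely, a point $y$ attaining the minimum has $V(w,y)\le2\varepsilon t$. Lemma 5, with $\tau=2K\varepsilon t$, gives

$$p\big(v+(1+2K\varepsilon)tu'\,\big|\,x\big)\le m_\varepsilon(t)+C_2\varepsilon t,$$

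where $C_2$ does not depend on $\varepsilon$.

The function $m_\varepsilon$ is semialgebraic, so $(m_\varepsilon(t)-p_0)/t$ has a limit in $[-\infty,\infty]$. Let $\underline a$ and $\bar a<\infty$ be the lower and upper limits of the quotient in (a). The two estimates give

$$(1+2K\varepsilon)\,\bar a\le\underline a+(C_2+1)\varepsilon.$$

Letting $\varepsilon\to0$ proves that the limit exists.

Under (MF), inequality (1) gives a feasible point of $P(v)$ within $O(t)$ of $x(w)$. Hence $p(w|x)\ge p_0-O(t)$. If $q=2$ and $\lambda\in\Omega_1(v,x)$, expanding $L$ gives $p(w|x)\ge p_0-O(t+|x(w)-x|^2)$, and (8) applies. This proves (a).

For (b), take any sequence $w_j=v+t_ju_j$ with $t_j\downarrow0$ and $u_j\to u$, and local optimal solutions $x_j$. By (8) they are eventually interior to $X(x)$, so they have nonzero multipliers. Let $(\lambda_0^j,\lambda^j)$ be any such multipliers, of norm one. After passing to a subsequence, they converge and the active set $A$ is constant.

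Apply Lemma 6, with the origin moved to $(v,x)$, to

$$g(w,y)=\big(w-v,\ f_0(w,y)-p_0,\ (f_i(w,y))_{i\in A}\big),\qquad\omega_j=\big(-\nabla_vL_j,\ \lambda^j_0,\ (\lambda^j_i)_{i\in A}\big),$$

where $\nabla_vL_j$ is evaluated at $(w_j,x_j,\lambda_0^j,\lambda^j)$. We have $\omega_j^T\nabla g(w_j,x_j)=0$. Also $|g(w_j,x_j)|$ is comparable to $t_j$, because the derivative is finite and $u\neq0$. So (8) supplies the growth hypothesis of the lemma, and we obtain

$$\lambda_0^j\,\frac{p(w_j|x)-p_0}{t_j}-\nabla_vL_j\,u_j\ \longrightarrow\ 0.\tag{9}$$

If $\lambda_0^j\to0$, the limit multiplier is a nonzero element of $\Omega_0(v,x)$ with $\sum_i\lambda_i\nabla_vf_i\,u=0$, contrary to $H_2$. As the sequence was arbitrary, $\lambda_0$ is bounded away from zero for all multipliers of norm one, when $t$ is small and $u'$ is near $u$. This gives (MF) and the uniform bound. Dividing (9) by $\lambda_0^j$ gives (7). □

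For right-hand side perturbations, (7) reads

$$p'(v|x;u)=-\lim_{t\downarrow0}\lambda(v+tu)^Tu.$$

Under $H_1$, $H_2$ and $H_4$, this evaluates the min-max formula of [11] from any multipliers of the perturbed programs, even when these do not converge.

Under (MF), the function $p(\cdot|x)$ is locally Lipschitz, and its Clarke subdifferential at $w$ lies in the closed convex hull of the vectors $\nabla_vL(w,x(w),1,\lambda(w))$ [9]. Thus (7) shows that $p(\cdot|x)$ is semismooth at $v$ in the sense of Mifflin [17].

**Example 4.** Consider

$$\min z\qquad\text{s.t.}\quad\psi(\theta(y))+\theta(y)-z\le t,\quad\psi(\theta(y))-\theta(y)-z\le-t,$$

where $\theta\ge0$ vanishes only at $0$, and $\psi$ is nonnegative with $\psi(0)=0$ and Lipschitz constant less than 1. Condition (MF) holds. For small $t\ge0$, the optimal value is $\min_{s\ge0}\{\psi(s)+|s-t|\}=\psi(t)$.

With $\theta=y^4$ and $\psi(s)=s/4$, all Hessians vanish at the origin, and both formulas of [11] give 1. The true derivative is $1/4$. The multiplier for $t>0$ is $(3/8,5/8)$, and (7) gives $1/4$.

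With $\psi(s)=s(2+\sin\log s)/8$, there is no directional derivative. For $\theta=|y|^q$, $q\ge2$, the data are $C^{q-1,1}$ and $G_q$ holds. For $\theta=e^{-1/y^2}$, the data are $C^\infty$ and the minimizer is unique. So neither the smoothness nor the growth assumption can be omitted from Theorem 3.

Finally, let $p(v)$ be the global optimal value and $S(v)$ the set of global optimal solutions. Combining Theorems 2 and 3 gives the counterpart of Theorem 4 of [11].

**Theorem 4.** *Let $f\in C^q$. There is a thin set $N'$, depending only on $f$ and $q$, such that the following holds. Suppose that $S(v)\ne\emptyset$ and that the feasible sets of $P(w)$ are uniformly bounded for $w$ near $v$. Let $u\neq0$, and let every $x\in S(v)$ satisfy $G_q$ and $H_2$ for $u$.*

*(a) The set $S(v)$ is finite, and the directional derivative exists in $[-\infty,\infty)$:*
$$p'(v;u)=\min_{x\in S(v)}p'(v|x;u).$$
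*If it is finite, it equals the limit in (7) for every choice of global optimal solutions and of their multipliers.*

*(b) If $v\notin N'$, then $p$ is Fréchet differentiable at $v$, and*
$$\nabla p(v)=\nabla_vL(v,x,1,\lambda)\qquad\text{for all }x\in S(v),\ \lambda\in\Omega_1(v,x).$$

*Proof.* The set $S(v)$ is compact and discrete, hence finite. For $w=v+tu'$ as in Theorem 3, Lemma 5 gives $p(w)\le p(v)+O(t)$. All cluster points of global solutions therefore lie in $S(v)$, and

$$p(w)=\min_{x\in S(v)}p(w|x).\tag{10}$$

Theorem 3(a) now gives the formula. If global solutions approach $x\in S(v)$ along a sequence, they are local optimal solutions near $x$, and $p'(v|x;u)=p'(v;u)$. Theorem 3(b) then gives the rest of (a).

To form $N'$, add to $N$, for each pair of branches $\varphi_1,\varphi_2$, the zeros of $f_0(w,\varphi_1(w))-f_0(w,\varphi_2(w))$ at which its gradient is nonzero. If $v\notin N'$, Theorem 2 gives (MF) at every $x\in S(v)$, so (10) holds for all $w$ near $v$. By the same theorem, each $p(\cdot|x)$ is differentiable at $v$. These functions have the same value at $v$ and, by the choice of $N'$, the same gradient. This proves (b). □

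All these results concern isolated minimizers. We also leave open whether the Lipschitz hypersurfaces covering $N$ can always be chosen of class $C^1$.

## REFERENCES

[1] Assouad, P. (1983). "Plongements lipschitziens dans $R^n$". Bull. Soc. Math. France 111, 429-448.

[2] Auslender, A., Cominetti, R. (1990). "First and Second Order Sensitivity Analysis of Nonlinear Programs under Directional Constraint Qualification Conditions". Optimization 21, 351-363.

[3] Boardman, J.M. (1967). "Singularities of Differentiable Maps". Publ. Math. IHES 33, 21-57.

[4] Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

[5] Bolte, J., Daniilidis, A., Lewis, A. (2009). "Tame Functions are Semismooth". Math. Programming 117, 5-19.

[6] Bolte, J., Pauwels, E., Traoré, C. (2026). "The Adjoint State Method for Parametric Definable Optimization without Smoothness or Uniqueness". arXiv:2603.26503.

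[7] Bonnans, J.F., Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

[8] Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S. (2016). "Generic Minimizing Behavior in Semialgebraic Optimization". SIAM J. Optim. 26, 513-534.

[9] Gauvin, J., Dubeau, F. (1982). "Differential Properties of the Marginal Function in Mathematical Programming". Math. Prog. Study 19, 101-119.

[10] Gauvin, J., Janin, R. (1988). "Directional Behaviour of Optimal Solutions in Nonlinear Mathematical Programming". Math. Oper. Res. 13, 629-649.

[11] Gauvin, J., Janin, R. (1989). "Directional Lipschitzian Optimal Solutions and Directional Derivative for the Optimal Value Function in Nonlinear Mathematical Programming". Ann. Inst. H. Poincaré Anal. Non Linéaire 6, supplement, 305-324.

[12] Gollan, B. (1984). "On the Marginal Function in Nonlinear Programming". Math. Oper. Res. 9, 208-221.

[13] Hauenstein, J.D., Wampler, C.W. (2013). "Isosingular Sets and Deflation". Found. Comput. Math. 13, 371-403.

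[14] Jongen, H.Th., Jonker, P., Twilt, F. (1986). "Critical Sets in Parametric Optimization". Math. Programming 34, 333-353.

[15] Kuo, T.-C. (1972). "Characterizations of v-Sufficiency of Jets". Topology 11, 115-131.

[16] Mestres, P., Allibhoy, A., Cortés, J. (2023). "Regularity Properties of Optimization-Based Controllers". arXiv:2311.13167.

[17] Mifflin, R. (1977). "Semismooth and Semiconvex Functions in Constrained Optimization". SIAM J. Control Optim. 15, 959-972.

[18] Ralph, D., Dempe, S. (1995). "Directional Derivatives of the Solution of a Parametric Nonlinear Program". Math. Programming 70, 159-172.

[19] Robinson, S.M. (1976). "Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems". SIAM J. Numer. Anal. 13, 497-513.

[20] Robinson, S.M. (1982). "Generalized Equations and their Solutions, Part II: Applications to Nonlinear Programming". Math. Prog. Study 19, 200-221.

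[21] Saks, S. (1937). *Theory of the Integral*, 2nd ed. Monografie Matematyczne 7.

[22] Shapiro, A. (1988). "Sensitivity Analysis of Nonlinear Programs and Differentiability Properties of Metric Projections". SIAM J. Control Optim. 26, 628-645.

[23] Spingarn, J.E., Rockafellar, R.T. (1979). "The Generic Nature of Optimality Conditions in Nonlinear Programming". Math. Oper. Res. 4, 425-430.

[24] Stein, E.M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

[25] Zajíček, L. (1979). "On the Differentiation of Convex Functions in Finite and Infinite Dimensional Spaces". Czechoslovak Math. J. 29, 340-348.
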